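# Warm starts can erase the benefit of data reuse in incremental scenario optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Incremental scenario optimization enlarges its sample batch by batch, keeps all scenarios as constraints, and halts when the solution has small enough complexity. Its theory requires a tie-break rule fixed in advance. We determine what is lost if each solve instead selects the optimal point nearest to the previous solution (a "warm start"). For general convex constraints in $d\ge3$ variables and any batch sizes, the worst-case probability that every solution exceeds a given risk is exactly the product of the one-shot bounds for the separate batches, as if old scenarios had been discarded. We then consider schemes that choose their batch sizes and halting time from the observed complexities. At fixed risk and confidence $1-\beta$, over complexity bounds between $\sqrt d$ and $d$, the best worst-case ratio to the sample size for a known bound tends to $4$ as $d\to\infty$, and to $(1-\beta)\mathrm e$ for the expected sample size. A fixed tie-break achieves ratio $1$.**

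***Index Terms*—scenario optimization, early stopping, warm start, lower bounds.**

## I. Introduction

A scenario program turns observations into constraints. Given independent draws $\delta_1,\dots,\delta_N$ from an unknown probability $\mathbb P$, one solves

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to: } x\in\mathcal X_{\delta_i},\quad i=1,\dots,N,\tag{1}$$

where the cost $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex.

**Definition 1 (risk):** A point $x$ has risk $V(x)=\mathbb P\{\delta:x\notin\mathcal X_\delta\}$. ⋆

We also write $\mathbb P$ for probabilities involving many scenarios. If ties are broken by a fixed convex rule, the solution $x_N^*$ satisfies

$$\mathbb P\{V(x_N^*)>\epsilon\}\le B_d(N,\epsilon):=\sum_{i=0}^{d-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.\tag{2}$$

This is the bound of Campi and Garatti [1], in the form recalled in [2, eq. (2)]. For large $d$, it calls for about $d/\epsilon$ scenarios.

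Garatti, Carè and Campi [2] showed how to use fewer when the solution is determined by only $j<d$ scenarios, with $j$ unknown. They solve (1) repeatedly on a growing sample and stop once the number of determining scenarios, the *complexity*, is small enough. Every observation continues to count in the later iterations, so that about $j/\epsilon$ scenarios suffice in total when $j\gg\ln d$.

Their analysis applies the same tie-break rule at each iteration. A user who already holds a solution may well prefer to change it as little as possible, and so to break ties by the distance from it. This is a convex rule, and each solve remains a program of the form (1). Can the results of [2] be extended to cover it, and if not, what is the best that can be achieved?

### A. The contribution of this paper

We call this rule a *warm start*. The term refers to the selection of the solution: merely initializing a solver at the previous solution, while enforcing a fixed tie-break, changes nothing in [2]. Our results concern the worst case over general convex constraints.

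1. For $d\ge3$ and batch sizes $n_1,\dots,n_K$, the worst-case probability that all $K$ solutions have risk above $\epsilon$ equals $\prod_kB_d(n_k,\epsilon)$ (Theorem 1). This limits every halting rule, including one that knows the true risks.
2. For large $d$, the sample sizes of [2, Thm. 1] can, with certainty, produce a warm-started solution whose risk is arbitrarily close to one (Corollary 1).
3. For $d\ge4$, the lower bound persists, with $d-1$ in place of $d$, for a strongly convex cost with an arbitrarily weak proximal penalty (Theorem 3).
4. For schemes driven by the observed complexities, the asymptotic price of an optimal redesign is a factor $4$ in the number of scenarios, or $(1-\beta)\mathrm e$ in its expectation (Theorem 4).

The closest earlier results on data-dependent programs concern cascades, in which each program depends on the preceding solution and reuses its scenarios [3], [4]. They are upper bounds, in which the dimensions of the stages add up. Calafiore [5] recently found the exact worst-case relation between risk and complexity for ordered rules, such as optimization with a fixed tie-break. Paccagnan and Tirlea [6] proved tightness of the bounds for preferent compression. Neither treats a tie-break centered at an earlier solution. With constant cost, our iteration is the greedy algorithm for chasing nested convex bodies, whose total movement is studied in [7].

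We borrow three ideas. Berger and Jungers [8] showed that a rule cannot generalize if, on arbitrarily large families of constraints, it satisfies only those it has seen. They also encode sets of constraints by points in convex position. Our task is to force nearest-point selection to carry out such an encoding, indefinitely and at the largest possible rate of $d-1$ scenarios per solve. The constants $4$ and $\mathrm e$ are those of online bidding [9], to which we reduce our problem. Finally, our halting test is justified by a hold-out argument of the kind used in [10].

### B. Structure of the paper

Section II defines the scheme and Section III computes its worst-case risk. Section IV optimizes the batch sizes, and Section V concludes. The proofs are in the Appendix.

## II. The warm-started scheme

### A. Setting and some useful results from [2]

A *problem* consists of $c$, $\mathcal X$, $\{\mathcal X_\delta\}$, $\mathbb P$ and a starting point $x_0\in\mathcal X$. Measurability is assumed, as is the following condition.

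**Assumption 1:** The cost is convex and finite on $\mathbb R^d$, $\mathcal X$ is compact and convex, and every $\mathcal X_\delta$ is closed and convex. Each finite list of scenarios leaves a feasible set with nonempty interior. ⋆

For a list $S$ and a *center* $y\in\mathcal X$, let $\operatorname{sol}(S;y)$ be the minimizer of (1), with scenarios $S$, that is nearest to $y$ in the Euclidean norm.

**Definition 2 (complexity and non-degeneracy):** The *complexity* of $(S;y)$ is the size of a smallest sublist $S'$ such that $\operatorname{sol}(S';y)=\operatorname{sol}(S;y)$. A scenario is *of support* if deleting it changes the solution. A problem is *non-degenerate* if, for every fixed center and sample size, the support scenarios alone almost surely reproduce the solution. ⋆

For non-degenerate problems and fixed centers, the complexity is the number of support scenarios, as in [2]. In general it is at most $d$, because all members of a smallest sublist are of support for that sublist, and there are at most $d$ support scenarios [11].

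Fix $\epsilon,\beta\in(0,1)$. The benchmark used in [2] is

$$\bar M_j=\min\{N:B_j(N,\epsilon)\le\beta\},\qquad \bar M_0=\bar M_1,$$

which is the sample size for a problem known to have $j$ variables. Let $\hat N_j$ be the least $N\ge\bar M_j$ for which

$$\binom Nj(1-\epsilon)^{N-j}\le\frac{\beta}{(d+1)(\bar M_j+1)}\sum_{m=j}^{\bar M_j}\binom mj(1-\epsilon)^{m-j}.\tag{3}$$

The scheme of [2] halts at the first $j\in\{0,\dots,d\}$ for which the first $\hat N_j$ scenarios give complexity at most $j$. With a fixed center and a non-degenerate problem, its output has risk at most $\epsilon$ with probability at least $1-\beta$ [2, Thm. 1]. We check in Appendix C that, for fixed $\epsilon,\beta$ and uniformly in $j\le d$,

$$\bar M_j=\frac j\epsilon+O(\sqrt{j+1}),\qquad \hat N_j=\frac j\epsilon+O\big(\sqrt{j\ln d}+\ln d\big).\tag{4}$$

### B. Incremental optimization with warm starts

**Algorithm 1:**

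0. Set $k:=1$ and $N_0:=0$.
1. Draw a fresh batch of $n_k\ge1$ scenarios and set $N_k:=N_{k-1}+n_k$.
2. Compute $x_k:=\operatorname{sol}(\delta_1,\dots,\delta_{N_k};x_{k-1})$ and the corresponding complexity $s_k$.
3. Either halt and return one of $x_1,\dots,x_k$, or increase $k$ by one and go to step 1. ⋆

Note that $x_k$ is feasible and optimal for all $N_k$ scenarios drawn so far.

## III. The worst-case risk

**Theorem 1:** Let $d\ge3$ and $\epsilon\in(0,1)$, and fix $n_1,\dots,n_K$. Then

$$\sup\ \mathbb P\{V(x_k)>\epsilon\text{ for all }k=1,\dots,K\}=\prod_{k=1}^KB_d(n_k,\epsilon),\tag{5}$$

where the supremum is over all problems in $d$ variables. It is unchanged if restricted to non-degenerate problems with constant cost. ⋆

The proof is in Appendix B.

To interpret (5), take a problem for which (2) is an equality, and solve it separately on each batch. All $K$ solutions then have risk above $\epsilon$ with probability exactly $\prod_kB_d(n_k,\epsilon)$. In the worst case, therefore, retaining the old scenarios does not improve the chance of ever finding an acceptable solution.

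The lower bound comes from the following example, constructed in Appendix A.

**Theorem 2:** Let $d\ge3$ and $0<\eta<p\le1$. There is a problem with constant cost, $\mathcal X=[-3,3]^d$ and $\delta$ uniform on $[0,1)$, whose constraints contain a common ball and which has the following property. Call a scenario *marked* if $\delta<p$, and let $m_k$ count the marked scenarios in batch $k$. For every sample and every choice of batch sizes,

$$m_1,\dots,m_k\le d-1\quad\Longrightarrow\quad V(x_k)\ge p-\eta.\qquad\star$$

In this example each move records the new marked scenarios in the fine position of the solution. Every marked constraint rejects that position unless it is close to one already recorded.

### A. Consequences for the sample sizes of [2]

**Corollary 1:** Fix $\epsilon,\beta,\eta\in(0,1)$. For every sufficiently large $d$ there is a problem on which Algorithm 1, run with cumulative sample sizes $\hat N_0,\dots,\hat N_d$, gives $V(x_k)\ge1-\eta$ at every iteration and for every sample. ⋆

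The proof is in Appendix C.

The effect is also visible at moderate dimensions. The control example in [2] has $d=77$ and $\epsilon=0.05$, for which a single solve with $2498$ scenarios gives confidence $1-10^{-6}$. Consider instead $1000$ warm-started batches of size $500$. Chernoff's inequality gives

$$1-B_{77}(500,0.05)\le \mathrm e^{-25}(25\mathrm e/77)^{77}<10^{-15}.$$

Hence, on some non-degenerate problem of that dimension, half a million scenarios yield no acceptable solution with probability above $1-10^{-12}$.

### B. Proximal penalties

The difficulty is not confined to problems with ties.

**Theorem 3:** Let $d\ge4$ and $c(x)=\|x\|^2$, and fix any weights $\rho_k>0$. In step 2 of Algorithm 1, let $x_k$ minimize $c(x)+\rho_k\|x-x_{k-1}\|^2$ over the current feasible set. The supremum in (5), over problems with this cost, lies between

$$\prod_{k=1}^KB_{d-1}(n_k,\epsilon)\qquad\text{and}\qquad\prod_{k=1}^KB_d(n_k,\epsilon).$$

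The lower bound holds even among problems whose unpenalized solution always has zero complexity and zero risk. ⋆

The proof is in Appendix D.

## IV. Selection of $n_1,n_2,\dots$

Theorem 1 suggests that some single batch must be large enough to do the whole job. The required size is unknown, and every batch that turns out too small must still be paid for. We now compute the resulting overhead.

A *scheme* runs Algorithm 1, choosing its batch sizes and halting time from the complexities observed so far and an independent random seed. It may depend on $d,\epsilon,\beta$. It is *valid* if, on every problem in $d$ variables, it returns a point of risk above $\epsilon$ with probability at most $\beta$.

Let $\mathcal P_j$ be the class of problems whose complexity is at most $j$ for every list and center. Let $T_j$ be the least almost-sure bound, over $\mathcal P_j$, on the number of scenarios that the scheme draws. Let $E_j$ be the supremum over $\mathcal P_j$ of the expected number. Define

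$$\kappa_d=\inf_{\text{valid schemes}}\ \max_{\sqrt d\le j\le d}\frac{T_j}{\bar M_j},\qquad \kappa_d'=\inf_{\text{valid schemes}}\ \max_{\sqrt d\le j\le d}\frac{E_j}{\bar M_j}.$$

The cutoff $\sqrt d$ serves to make the error terms in (4) negligible. On non-degenerate problems, the fixed-center scheme of [2] has $T_j\le\hat N_j$, and $\max_{\sqrt d\le j\le d}\hat N_j/\bar M_j\to1$.

**Theorem 4:** For fixed $\epsilon,\beta\in(0,1)$,

$$\lim_{d\to\infty}\kappa_d=4,\qquad\lim_{d\to\infty}\kappa_d'=(1-\beta)\mathrm e.$$

The same limits hold if only non-degenerate problems are considered. ⋆

The proof is in Appendix E. The first limit is achieved by taking $n_k=2^k$ and returning $x_k$ as soon as

$$s_k\le\phi_\beta(n_k),\qquad\text{where }\ \phi_\beta(n)=\epsilon n-\sqrt{2\epsilon n\ln(n/\beta)}.\tag{6}$$

This test compares the complexity with the size of the last batch alone. The second limit is approached with randomly shifted batch sizes that grow by a factor $\mathrm e$. The factor $1-\beta$ appears only because a randomized scheme may spend its failure probability on giving up at once.

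## V. Conclusions

The fixed tie-break is essential to the guarantees of [2]. With warm starts in three or more variables, the worst-case chance of obtaining an acceptable solution is the same as if old scenarios were discarded. Complexity remains usable for early stopping, at an asymptotic worst-case price of a factor four in data.

These conclusions concern general convex constraints and the usual notion of risk, which counts violations however small. Our examples have structure at very fine scales. For families of bounded VC dimension, uniform bounds such as those in [12] cover every feasible point and thus limit the loss. We make no claim for $d=2$.

## Appendix

### A. Proof of Theorem 2

Put $q=d-1\ge2$. For an integer $L$, let $\mathcal A_L$ be the family of nonempty subsets of $\{1,\dots,L\}$ with at most $q$ elements. We first encode these subsets by minimizers in convex position. We then realize the encoding by a projection, in a way that can be repeated.

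**Lemma 1:** There are nonnegative, convex, Lipschitz functions $f_1,\dots,f_L$ on $\mathbb R^q$ with the following property. For $A\in\mathcal A_L$, let $F_A=\max_{l\in A}f_l$, and let $\xi_A$ minimize $\frac12\|\xi\|^2+F_A(\xi)$. Then there are vectors $\nu_A$ such that

$$\langle\nu_A,\xi_{A'}-\xi_A\rangle>0\qquad\text{for all }A'\ne A\text{ in }\mathcal A_L.\tag{7}$$

*Proof:* Identify $y\in\mathbb R^{q-1}$ with the polynomial $y(\cdot)$ of degree at most $q-2$ having those coefficients. For $b\in\mathbb R^L$, put $e_A(y)=\max_{l\in A}|y(l)-b_l|$, and let $y_A$ be the least-norm minimizer of $e_A$. We claim that $y_A$ is a linear function of $b$ which depends on precisely the coordinates in $A$.

If $|A|<q$, then $y_A$ is the least-norm interpolant. It is linear in $(b_l)_{l\in A}$ and has $y_A(l)=b_l$ for $l\in A$, so the claim holds.

If $|A|=q$, put $\omega_l=\prod_{m\in A\setminus\{l\}}(l-m)^{-1}\ne0$. By the divided-difference identity, $y\mapsto(b_l-y(l))_{l\in A}$ is a bijection onto the hyperplane $\{r:\sum_{l\in A}\omega_lr_l=\sum_{l\in A}\omega_lb_l\}$. The unique point of least maximum norm in this hyperplane is

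$$r_l=\operatorname{sign}(\omega_l)\,\frac{\sum_{m\in A}\omega_mb_m}{\|\omega\|_1}.$$

Hence $y_A$ is linear in $(b_l)_{l\in A}$. The coefficient of $b_l$ in $y_A(l)$ is $1-|\omega_l|/\|\omega\|_1$, which is nonzero because $q\ge2$. This proves the claim.

The linear maps $b\mapsto y_A$ are therefore distinct. Choose $b$ outside finitely many proper subspaces, so that the points $y_A$ are distinct. Write $\xi=(y,w)$ and $g(y)=\sqrt{1+\|y\|^2}$, and set

$$f_l(y,w)=\mu\,|y(l)-b_l|+\mu\max\{g(y)-w,0\}.$$

For fixed $y$, the optimal $w$ is $\min\{g(y),\mu\}$. After it is substituted, the objective becomes $\psi(\|y\|)+\mu e_A(y)$, where $\psi$ is strictly increasing and $0\le\psi(t)\le1+t^2$. Comparing its minimizer $\hat y_A$ with $y_A$ gives

$$\|\hat y_A\|\le\|y_A\|,\qquad e_A(\hat y_A)\le e_A(y_A)+(1+\|y_A\|^2)/\mu.$$

Thus $\hat y_A\to y_A$ as $\mu\to\infty$. For large $\mu$, the points $\xi_A=(\hat y_A,g(\hat y_A))$ are distinct points on the graph of the strictly convex function $g$. So (7) holds with $\nu_A=(-\nabla g(\hat y_A),1)$. ■

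A *gate* is a triple $(a,z,r)$, with $a\in\mathcal X$ and $0<r<\|z-a\|$, such that the closed ball $\mathcal U$ of center $z$ and radius $r$ lies in $\mathcal X$. With $u=(z-a)/\|z-a\|$, we associate to it the sets

$$\mathcal K=\{a\}\cup\mathcal U,\qquad\mathcal F=\{v\in\mathcal X:\langle u,v-z\rangle\ge r\}.$$

The point $a$ will be a solution, $\mathcal U$ will contain its successors, and $\mathcal F$ will contain the solutions reached along other histories. Subscripts on these sets indicate the gate.

**Lemma 2:** For every gate and every $L$, there are closed convex sets $C_1,\dots,C_L$ and gates $(a_A,z_A,r_A)$, $A\in\mathcal A_L$, such that for all $l$ and $A$:

- (a) $a\notin C_l$, and $a_A$ is the point of $\bigcap_{l\in A}C_l$ nearest to $a$;
- (b) $\mathcal K_A\subseteq\operatorname{int}\mathcal U$;
- (c) $\mathcal F\cup\mathcal U_A\subseteq C_l$;
- (d) $\mathcal F\subseteq\mathcal F_A$, and $\mathcal K_{A'}\subseteq\mathcal F_A$ for every $A'\ne A$.

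*Proof:* Use orthonormal coordinates $(y,t)\in\mathbb R^q\times\mathbb R$ in which $z=0$ and $a=(0,-h)$, $h>0$. Take $f_l,\xi_A,\nu_A$ from Lemma 1, and define the unit vectors $u_A=\alpha_A(\nu_A,1)$, $\alpha_A>0$. The set $\mathcal F$ is bounded and lies in $\{t\ge r\}$. After scaling down the $\nu_A$, we may therefore assume that $\langle u_A,v\rangle\ge r/2$ on $\mathcal F$.

With these choices fixed, let $\lambda>0$ be small and put

$$C_l=\{(y,t):t\ge\lambda^2f_l(y/\lambda)/h\}.$$

Since $f_l\ge0$, we have $a\notin C_l$, and the nearest point in (a) has the form $a_A=(\lambda\xi,\lambda^2F_A(\xi)/h)$. Here $\xi$ minimizes the squared distance

$$h^2+2\lambda^2\Big[\tfrac12\|\xi\|^2+F_A(\xi)+\frac{\lambda^2F_A(\xi)^2}{2h^2}\Big].$$

Comparison with $\xi_A$ and strong convexity give $\|\xi-\xi_A\|\le\lambda F_A(\xi_A)/h$. Hence $a_A=(\lambda\xi_A,0)+O(\lambda^2)$. Define

$$z_A=a_A+\lambda^{3/2}u_A,\qquad r_A=\lambda^2.$$

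For small $\lambda$ these are gates, and (b) holds.

For (c), the Lipschitz property gives $\lambda^2f_l(y/\lambda)/h=O(\lambda^2+\lambda\|y\|)$. On $\mathcal F$ this is $O(\lambda)$, whereas $t\ge r$. On $\mathcal U_A$ it is $O(\lambda^2)$, whereas $t\ge\alpha_A\lambda^{3/2}-O(\lambda^2)$.

For (d), if $v\in\mathcal F$ then $\langle u_A,v-z_A\rangle\ge r/2-O(\lambda)$. If $v\in\mathcal K_{A'}$, then $v\in\mathcal X$ by (b), and

$$\langle u_A,v-z_A\rangle=\alpha_A\lambda\langle\nu_A,\xi_{A'}-\xi_A\rangle+O(\lambda^{3/2}).$$

By (7), both quantities exceed $r_A$ for small $\lambda$. ■

*The constraints.* Choose integers $L_0,L_1,\dots$ with $\sum_tq/L_t\le\eta$. For each $t$, partition $[0,p)$ into equal intervals $J_{t,1},\dots,J_{t,L_t}$.

Start from the gate $(x_0,0,1)$, where $x_0=(-2,0,\dots,0)$, and apply Lemma 2 recursively, with $L=L_t$ at depth $t$. Every finite word $\sigma=A_0\cdots A_{t-1}$, with $A_i\in\mathcal A_{L_i}$, receives a gate $(a_\sigma,z_\sigma,r_\sigma)$ and sets $C_{\sigma,l}$. Define

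$$R_\emptyset=[0,p),\qquad R_{\sigma A}=R_\sigma\setminus\bigcup_{l\in A}J_{|\sigma|,l},$$

$$\mathcal X_\delta=\mathcal X\cap\bigcap\{C_{\sigma,l}:\ \delta\in R_\sigma\cap J_{|\sigma|,l}\}.$$

Each $R_\sigma$ has measure at least $p-\eta$, and unmarked scenarios have $\mathcal X_\delta=\mathcal X$. By (c) and (d), every $\mathcal X_\delta$ contains $\mathcal F_\emptyset$, which has nonempty interior. The violation relation is Borel, because there are countably many pairs $(\sigma,l)$.

We claim that, for every word $\tau$,

$$\delta\in R_\tau\ \Rightarrow\ a_\tau\notin\mathcal X_\delta,\qquad\qquad\delta\notin R_\tau\ \Rightarrow\ \mathcal K_\tau\subseteq\mathcal X_\delta.\tag{8}$$

The first implication follows from (a). For the second, take any $(\sigma,l)$ with $\delta\in R_\sigma\cap J_{|\sigma|,l}$. We must show that $\mathcal K_\tau\subseteq C_{\sigma,l}$. The sets $R$ decrease along words, so $\sigma$ neither equals nor extends $\tau$. Three cases remain.

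- If $\tau=\sigma A$, then $l\in A$, and (a) and (c) apply.
- If $\tau$ properly extends some $\sigma A$, then $\mathcal K_\tau\subseteq\mathcal U_{\sigma A}\subseteq C_{\sigma,l}$ by (b) and (c).
- Otherwise $\sigma$ begins with $\pi A$ and $\tau$ begins with $\pi A'$, for some word $\pi$ and $A\ne A'$. Then (b)–(d) give $\mathcal K_\tau\subseteq\mathcal K_{\pi A'}\subseteq\mathcal F_{\pi A}\subseteq\mathcal F_\sigma\subseteq C_{\sigma,l}$.

This proves (8). In particular, $V(a_\tau)\ge p-\eta$ for all $\tau$.

*The iterates.* Given a word $\sigma$ and a list $S$, let $A$ consist of those $l$ for which $S$ meets $R_\sigma\cap J_{|\sigma|,l}$. Then

$$\operatorname{sol}(S;a_\sigma)=\begin{cases}a_\sigma,&A=\emptyset,\\ a_{\sigma A},&1\le|A|\le q.\end{cases}\tag{9}$$

In the first case, $a_\sigma$ is feasible by (8). In the second, $S$ avoids $R_{\sigma A}$, so $a_{\sigma A}$ is feasible. It is also the point nearest to $a_\sigma$ in $\bigcap_{l\in A}C_{\sigma,l}$, a set that contains all feasible points.

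If $x_{k-1}=a_\sigma$, the old scenarios are satisfied by $a_\sigma$ and so avoid $R_\sigma$. Hence $|A|\le m_k$ at iteration $k$. By induction from $x_0=a_\emptyset$, the condition $m_1,\dots,m_k\le q$ implies that $x_k$ is one of the points $a_\tau$. This proves Theorem 2. ■

### B. Proof of Theorem 1

*Upper bound.* Condition on the first $k-1$ batches and absorb their constraints into the domain. The center $x_{k-1}$ is now fixed, so $x_k$ solves an ordinary scenario program with $n_k$ scenarios. By (2), the conditional probability of $V(x_k)>\epsilon$ is at most $B_d(n_k,\epsilon)$. Successive conditioning gives the product.

*Lower bound.* We use a non-degenerate version of Theorem 2.

**Lemma 3:** Let $d\ge3$, $\epsilon<p\le1$, $H\in\mathbb N$ and $\zeta>0$. There is a non-degenerate problem with constant cost, whose scenarios $(\delta,\theta)$ are uniform on $[0,1)^2$ and marked when $\delta<p$, for which the following holds with probability at least $1-\zeta$. For all $k$ and all batch sizes with $N_k\le H$ and $m_1,\dots,m_k\le d-1$,

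$$V(x_k)>\epsilon\qquad\text{and}\qquad s_k=m_k.$$

*Proof:* Take the problem of Theorem 2 with $\eta<\min\{p-\epsilon,\zeta/(2H^2)\}$. For $\gamma>0$, enlarge its constraints to

$$\mathcal X^\gamma_{\delta,\theta}=\{x:\operatorname{dist}(x,\mathcal X_\delta)\le\gamma\theta\}.$$

Fix a center, and let $x^{(i)}$ be the solution computed without scenario $i$. By independence, $\operatorname{dist}(x^{(i)},\mathcal X_{\delta_i})\ne\gamma\theta_i$ almost surely. Thus every constraint that is not of support contains the solution in its interior. By convexity, all such constraints can be deleted together, so the problem is non-degenerate.

With probability at least $1-\zeta/2$, the values $\delta_1,\dots,\delta_H$ are pairwise more than $\eta$ apart. No interval $J_{t,l}$ then contains two of them. Fix such a sample and batch sizes as in the statement. Write $x_k$ for the original iterates and $x_k^\gamma$ for the perturbed ones. By Lemma 4 in Appendix F, $x_k^\gamma\to x_k$ as $\gamma\to0$, and the risk of $x_k^\gamma$ eventually exceeds $\epsilon$.

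If $m_k=0$, the center is feasible and the complexity is zero. Otherwise $x_{k-1}=a_\sigma$ and $x_k=a_{\sigma A}$, with $|A|=m_k$. By (9) and Lemma 4, the perturbed solution for the $m_k$ new marked scenarios alone tends to $a_{\sigma A}\in\operatorname{int}\mathcal U_\sigma$. By (8), it eventually satisfies all the other drawn constraints, and then equals $x_k^\gamma$. A sublist that omits one of these $m_k$ scenarios has, by (9), a different limiting solution. Hence the complexity is $m_k$ for all small $\gamma$.

There are finitely many choices of batch sizes. A sufficiently small deterministic $\gamma$ therefore works for all of them, outside a further event of probability $\zeta/2$. ■

With $H=N_K$, Lemma 3 shows that the probability in (5) can be made at least $\prod_kB_d(n_k,p)-\zeta$. Let $\zeta\downarrow0$ and $p\downarrow\epsilon$. ■

### C. Proof of (4) and Corollary 1

The estimate for $\bar M_j$ follows from Chebyshev's inequality, and it also bounds $\hat N_j$ from below.

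Let $Z_m$ count the successes in the first $m$ of a sequence of independent trials with success probability $\epsilon$. Multiply (3) by $\epsilon^j$. The sum on the right becomes

$$\sum_{m=j}^{\bar M_j}\mathbb P\{Z_m=j\}\ge\mathbb P\{Z_{\bar M_j}\ge j\}\ge1-\beta,$$

so the right-hand side is at least a constant times $d^{-2}$. The left-hand side becomes $\mathbb P\{Z_N=j\}$, which is at most $\exp(-(\epsilon N-j)^2/(2\epsilon N))$ when $\epsilon N\ge j$. Thus both (3) and $N\ge\bar M_j$ hold once $\epsilon N-j$ exceeds a suitable constant times $\sqrt{j\ln d}+\ln d$. This proves (4).

It follows that $\hat N_0$ and all increments $\hat N_j-\hat N_{j-1}$ are $O(\sqrt{d\ln d})$, and hence below $d$ for large $d$. Apply Theorem 2 with $p=1$. ■

### D. Proof of Theorem 3

The upper bound follows by conditioning, as in Appendix B.

For the lower bound, take the problem of Theorem 2 in $\mathbb R^{d-1}$, with $p-\eta>\epsilon$, and put $\iota(v)=(\gamma v,1)$. Replace each constraint by the cone $\{t\,\iota(v):t\ge0,\ v\in\mathcal X_\delta\}$. As the domain, use the corresponding cone over $\mathcal X$, intersected with the unit ball. Start at the unit vector $w_0$ along $\iota(x_0)$. The unpenalized solution is always the origin, which has zero complexity and zero risk.

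The penalized solution $w_k$ is the projection of $\frac{\rho_k}{1+\rho_k}w_{k-1}$ onto the feasible cone. The unit ball plays no role, since this projection does not increase norms. For small $\gamma$, any two vectors $\iota(v)$, $v\in\mathcal X$, form an acute angle. Consequently $w_k$ is a positive multiple of $\iota(v_k)$, where $v_0=x_0$ and $v_k$ minimizes $D_\gamma(\cdot,v_{k-1})$ over the original feasible set, with

$$D_\gamma(v,y)=\frac{\sin^2\angle(\iota(v),\iota(y))}{\gamma^2}=\frac{\|v-y\|^2+\gamma^2(\|v\|^2\|y\|^2-\langle v,y\rangle^2)}{(1+\gamma^2\|v\|^2)(1+\gamma^2\|y\|^2)}.$$

The risk of $w_k$ is $V(v_k)$. If $m_1,\dots,m_K\le d-2$, Lemma 4 shows that all these risks exceed $\epsilon$ for small $\gamma$. By Fatou's lemma, the supremum is at least $\prod_kB_{d-1}(n_k,p)$. Let $p\downarrow\epsilon$. ■

### E. Proof of Theorem 4

*Validity of the test (6).* Condition on the seed and the first $k-1$ batches. Put $\mu=\epsilon n_k$ and take a real number $s\in(0,\mu)$. Keep each new scenario independently with probability $\theta=s/\mu$. Let $x'$ be the solution, with center $x_{k-1}$, for the old and the kept scenarios.

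Consider the event that $V(x')>\epsilon$ and that $x'$ satisfies all the dropped scenarios. Its probability is at most $(1-(1-\theta)\epsilon)^{n_k}\le\mathrm e^{s-\mu}$. The event occurs whenever $V(x_k)>\epsilon$ and no member of a chosen smallest determining sublist is dropped. Therefore

$$\mathbb P\{s_k\le s,\ V(x_k)>\epsilon\}\le\theta^{-s}\mathrm e^{s-\mu}\le\mathrm e^{-(\mu-s)^2/(2\mu)}.$$

The case $s=0$ follows by taking a limit. So (6) errs at iteration $k$ with probability at most $\beta/n_k$, and it is valid whenever $n_k\ge2^k$ for all $k$.

*Upper bounds.* Let $b_j$ be the least integer such that $\phi_\beta(n)\ge j$ for all $n\ge b_j$. Then $b_j/\bar M_j\to1$ as $j\to\infty$. On $\mathcal P_j$, the scheme halts no later than the first batch of size at least $b_j$. With $n_k=2^k$ this gives $T_j\le4b_j$, and so $\limsup\kappa_d\le4$.

For the expectation, take $n_k=\lceil\mathrm e^{k+U}\rceil$, with $U$ uniform on $[0,1)$. Use a fixed $\beta'<\beta$ in (6) and in the definition of $b_j$. For large $j$, the first value $\mathrm e^{k+U}\ge b_j$ is distributed as $b_j\mathrm e^U$, and so has mean $(\mathrm e-1)b_j$. Since $N_k\le\frac{\mathrm e}{\mathrm e-1}\mathrm e^{k+U}+k$, the expected sample size is at most $\mathrm e\,b_j+O(\ln b_j)$.

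Now let the scheme also halt after its first batch with probability $\beta-\beta'$, independently of everything else. It remains valid, and so $\limsup\kappa_d'\le(1-\beta+\beta')\mathrm e$. Let $\beta'\downarrow0$.

*Lower bounds.* Fix integers $h,\Lambda\ge2$. For large $d$, put

$$\bar b=\lfloor d/(2\epsilon)\rfloor,\qquad H=h\bar b,\qquad p=\epsilon+1/H,\qquad j(b)=\lceil\epsilon b+2H^{2/3}\rceil+1.$$

Uniformly for $b\in[\bar b/\Lambda,\bar b]$, we have $\sqrt d\le j(b)\le d$ and $\bar M_{j(b)}=(1+o(1))b$.

For $3\le j\le d$, let $\mathcal E_j$ be the problem of Lemma 3 in dimension $j$, with $\zeta=d^{-2}$. As in [2, Lemma 1], we pad it with $d-j$ variables that the scenarios do not constrain, here ranging over $[-3,3]$. Projections split over the two groups of variables, so $\mathcal E_j$ is non-degenerate and belongs to $\mathcal P_j$. Run a valid scheme on all these problems, with the same scenarios and the same seed.

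Let $G$ be the event that the conclusion of Lemma 3 holds for all $j$, and that every block of $n$ consecutive scenarios among the first $H$ contains at most $\epsilon n+2H^{2/3}$ marks, for every $n$. Hoeffding's inequality gives

$$\mathbb P(G)\ge1-1/d-H^2\mathrm e^{-2H^{1/3}}=1-o(1).$$

Define a *reference run* by feeding the scheme the counts $m_k$ in place of the complexities. This run does not depend on $j$. On $G$, the run on $\mathcal E_{j(b)}$ receives the same inputs as the reference run, and all its solutions have risk above $\epsilon$, for as long as the batches have size at most $b$ and their total is at most $H$. In particular, if the reference run requests a batch that breaks one of these two limits, the run on $\mathcal E_{j(b)}$ also draws the first such batch.

Let $Q$ be the event that the reference run halts with all batches of size at most $\bar b$ and with total at most $H$. Validity on $\mathcal E_{j(\bar b)}$ gives $\mathbb P(G\cap Q)\le\beta$. Hence

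$$\mathbb P(G\setminus Q)\ge1-\beta-o(1).$$

On $G\setminus Q$, let $k^*$ be the first iteration of the reference run with $n_{k^*}>\bar b$ or $N_{k^*}>H$. Consider the sequence $n_1,\dots,n_{k^*-1},\bar b$, whose sum is at most $(h+1)\bar b$. For $b\in[\bar b/\Lambda,\bar b)$, let $W(b)$ be its partial sum up to and including the first term exceeding $b$. Then

$$\text{the run on }\mathcal E_{j(b)}\text{ draws at least }\tfrac h{h+1}W(b)\text{ scenarios.}\tag{10}$$

Indeed, if that term precedes the last one, the run draws at least $W(b)$ scenarios. Otherwise it draws at least $N_{k^*}$, which exceeds either $W(b)$ or $H\ge\frac h{h+1}W(b)$.

Given $C<4$, choose $\Lambda$ as in Lemma 5(i) below. At every outcome in $G\setminus Q$, some $b$ has $W(b)>Cb$. This event has positive probability, and $j(b)$ takes finitely many values. So (10) gives $\liminf\kappa_d\ge Ch/(h+1)$. Let $h\to\infty$ and $C\uparrow4$.

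For the expectation, take means in (10), divide by $b^2$ and integrate over $[\bar b/\Lambda,\bar b)$. Lemma 5(ii) gives

$$(1+o(1))\ln\Lambda\max_{\sqrt d\le j\le d}\frac{E_j}{\bar M_j}\ \ge\ \frac h{h+1}\,(1-\beta-o(1))\,(\mathrm e\ln\Lambda-h-1).$$

The error terms do not depend on the scheme. Let $d\to\infty$, then $\Lambda\to\infty$, and finally $h\to\infty$. ■

### F. Auxiliary lemmas

**Lemma 4:** Consider a problem with constant cost. For $\gamma>0$, replace each constraint by a closed superset contained in its $\gamma$-neighborhood, and call the resulting risk $V^\gamma$. As $\gamma\to0$, suppose that $D_\gamma(x,y)\to\|x-y\|^2$ uniformly on $\mathcal X^2$, and that $y^\gamma\to y$ in $\mathcal X$. For a fixed list $S$, let $x^\gamma$ minimize $D_\gamma(\cdot,y^\gamma)$ over the enlarged feasible set. Then $x^\gamma\to x:=\operatorname{sol}(S;y)$ and $\liminf V^\gamma(x^\gamma)\ge V(x)$. By induction, the same holds for any finite sequence of warm-started solves.

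*Proof:* Every limit point of $x^\gamma$ is feasible for the original constraints. It is no farther from $y$ than $x$ is, because $x$ is feasible for every $\gamma$. Compactness and uniqueness of the projection give convergence. If $x\notin\mathcal X_\delta$, then $x^\gamma$ eventually violates the enlarged constraint, since $\mathcal X_\delta$ is closed. Fatou's lemma gives the inequality for the risk. ■

The next lemma contains the standard lower bounds for online bidding [9]. We prove it in the form needed above.

**Lemma 5:** Take a finite sequence in $(0,\bar b]$ with last term $\bar b$ and sum $\Sigma$. For $b\in[\bar b/\Lambda,\bar b)$, let $W(b)$ be its partial sum up to and including the first term exceeding $b$.

- (i) For every $C<4$, if $\Lambda$ is large enough in terms of $C$ alone, then $W(b)>Cb$ for some $b$.
- (ii) $\displaystyle\int_{\bar b/\Lambda}^{\bar b}W(b)\,b^{-2}\,\mathrm db\ge\mathrm e\ln\Lambda-\Sigma/\bar b$.

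*Proof:* Put $c_0=\bar b/\Lambda$, and let $c_{i+1}$ be the first term exceeding $c_i$, until $c_m=\bar b$. Write $S_i=c_1+\dots+c_i$. Then $W(b)\ge S_i$ whenever $b\ge c_{i-1}$.

(i) Suppose that $W(b)\le Cb$ throughout. Then $S_{i+1}\le Cc_i$ for $i<m$. In particular $c_{i+1}\le4c_i$, so $m\ge\log_4\Lambda$. The ratios $r_i=S_{i+1}/S_i$ satisfy $r_1\le C$ and

$$r_i\le C(1-1/r_{i-1})\le(C/4)\,r_{i-1}.$$

Thus $1<r_{m-1}\le4(C/4)^{m-1}$, which is false for large $\Lambda$.

(ii) The integral is at least $\sum_{i=1}^mc_i(1/c_{i-1}-1/\bar b)$. Apply $t\ge\mathrm e\ln t$ to each ratio $c_i/c_{i-1}$. ■

## References

[1] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, no. 3, pp. 1211–1230, 2008.

[2] S. Garatti, A. Carè, and M. C. Campi, "Complexity is an effective observable to tune early stopping in scenario optimization," *IEEE Trans. Autom. Control*, vol. 68, no. 2, 2023.

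[3] K. Margellos, M. Prandini, and J. Lygeros, "On the connection between compression learning and scenario based single-stage and cascading optimization problems," *IEEE Trans. Autom. Control*, vol. 60, no. 10, pp. 2716–2721, 2015.

[4] N. Kariotoglou, K. Margellos, and J. Lygeros, "On the computational complexity and generalization properties of multi-stage and recursive scenario programs," arXiv:1412.4203, 2014.

[5] G. C. Calafiore, "Foundations and limits of risk guarantees for scenario decisions," arXiv:2612.34351, 2026.

[6] D. Paccagnan and M. Tirlea, "Preferent compression bounds are tight," arXiv:2609.36030, 2026.

[7] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, "A nearly-linear bound for chasing nested convex bodies," arXiv:1806.08865, 2018.

[8] G. O. Berger and R. M. Jungers, "PAC learnability of scenario decision-making algorithms: necessary conditions and sufficient conditions," arXiv:2501.08887, 2025.

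[9] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young, "Incremental medians via online bidding," *Algorithmica*, vol. 50, no. 4, pp. 455–478, 2008.

[10] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy, "Proper learning, Helly number, and an optimal SVM bound," in *Proc. Conf. on Learning Theory*, 2020.

[11] G. Calafiore and M. C. Campi, "Uncertain convex programs: randomized solutions and confidence levels," *Math. Program.*, vol. 102, no. 1, pp. 25–46, 2005.

[12] T. Alamo, R. Tempo, and E. F. Camacho, "Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems," *IEEE Trans. Autom. Control*, vol. 54, no. 11, pp. 2545–2559, 2009.
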